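# One Ball per Client: A Short Convergence Proof for Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow is a federated learning algorithm that trains a global model through a gated mixture with a locally fine-tuned model. Its main convergence theorem is proved through three drift lemmas, each of which unrolls a recursion. However, the learning-rate interval in that theorem is empty, so the printed statement has a one-line proof and applies to no run. We therefore prove a bound for all sufficiently small learning rates. One triangle inequality confines everything a client computes in a round to a single ball, and one descent step finishes the proof. Under explicit side conditions, this gives the published inequality with its exact constants. Counterexamples show that the side conditions cannot simply be dropped. The companion theorem for personalized models is false as printed, and the same ball gives a valid replacement.

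## 1 Introduction

In federated learning (FL), $M$ clients minimize $F=\frac1M\sum_m f_m$ by alternating $K$ local steps with averaging, over $R$ rounds [2]. Flow, due to Panchal, Choudhary, Parikh, Zhang and Guan [1], adds a fine-tuned model on each client and a gate that mixes it with the global model $w^{(r)}$. Write

$$
\mathcal A=\frac1R\sum_{r=1}^R\mathbb E\|\nabla F(w^{(r)})\|^2,\qquad
\Delta=F(w^{(1)})-\mathbb E F(w^{(R+1)}).
$$

The main theorem, [1, Theorem 4.1], assumes $\beta$-smoothness, gradient variance at most $\sigma^2$, $(G,B)$-dissimilarity with $B\ge1$, and a learning rate satisfying

$$
\frac1{2\beta}\le\eta\le\bar\eta:=\frac1{2\sqrt5\,\beta BK^2\sqrt R}.
$$

With $q_0^2$ and $q_1^2$ measuring the use of the global and local routes, its conclusion is

$$
\mathcal A\le\frac{2\Delta}{\eta q_0^2R}+\frac{\sigma^2}{2\sqrt5\,BMq_0^2K\sqrt R}+\frac{2q_1^2G^2}{q_0^2B^2R}+\frac{\sigma^2}{B^2KR}.\tag{P}
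$$

However, this statement has two problems. First, $B,K,R\ge1$ gives $\bar\eta<1/(2\beta)$, so no learning rate is admissible. *This proves the theorem exactly as printed, but vacuously.* Second, deleting the lower bound on $\eta$ makes the statement false (Section 5). A version with content must therefore change something else as well.

We prove such a version from one observation: a ball that contains a client's local and global iterates also contains every mixture of them. Bounding one radius thus replaces the three recursions of [1, Lemmas E.6, E.10, E.11].

The contributions are:

- A short, self-contained proof of a convergence bound for $0<\eta\le K\sqrt R\,\bar\eta$ (Theorem 4.1).
- Inequality (P), with unchanged constants, for all $0<\eta\le\bar\eta$ under explicit conditions (Corollary 4.2).
- Counterexamples to the unconditional form of (P) and to [1, Theorem 4.2], with a replacement for the latter (Theorem 4.3).

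## 2 Related Work

**Personalized Federated Learning.** The closest work is [1], and we know of no other analysis of Flow. Its proofs treat the personalized model as a convex combination of parameter vectors, as in APFL [3]. We work in that model and use none of the lemmas of [1].

**Client Drift.** With the gate fixed at 1, Flow is FedAvg. Karimireddy et al. [4] bound the drift of FedAvg by unrolling a mean-square recursion. Recent analyses of more general FedAvg settings also bound drift in mean square [5, Lemma D.10], [6, Lemma 6].

Bounding the drift in terms of itself and rearranging is a known device. It is applied to sums of squared deviations in [7], and for random reshuffling in [8, 9]. Its supremum-norm form is the classical estimate in the Picard–Lindelöf theorem. We use that form on each sample path, because it passes through an arbitrary random gate without loss.

**Biased Gradients.** Viewing an update as a gradient plus bias plus noise is standard; see Ajalloeian and Stich [10]. Their bias is a function of the current iterate. Ours is correlated with the noise, so we prove the descent step directly.

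## 3 Our Approach

We analyze the model of [1, Appendix E]: all clients participate, an epoch is one stochastic step, and a scalar gate mixes parameters. Clients have equal weights, as in the dissimilarity assumption of [1]. Table 1 lists the notation.

**Table 1: Notations**

| Symbol | Meaning | In [1] |
|---|---|---|
| $w^{(r)}$ | Global model in round $r$ | $w_g^{(r)}$ |
| $u_{m,k}$ | Client's copy of the global model | $w_{g,m}^{(r,k)}$ |
| $v_{m,k}$ | Local model | $w_{\ell,m}^{(r,k)}$ |
| $p_{m,k}$ | Personalized model | $w_{p,m}^{(r,k-1)}$ |
| $\psi_{m,k}\in[0,1]$ | Gate | $\psi_{g,m}^{(r,k)}$ |
| $h_m$ | Stochastic gradient of $f_m$ | $h_m$ |
| $\eta,\ \sigma$ | Learning rate, noise level | $\eta_\ell,\ \sigma_\ell$ |

**Local Parameters.** Client $m$ sets $v_{m,0}=w^{(r)}$ and runs $v_{m,k}=v_{m,k-1}-\eta h_m(v_{m,k-1})$ for $k=1,\dots,K$.

**Routing Module.** Each gate may be any $[0,1]$-valued function of the samples drawn before it, so the way the policy is trained plays no role. Remark B.5 treats gates that also read the current sample. Following the proofs in [1], $q_0^2$ and $q_1^2$ denote $\mathbb E\psi_{m,k}^2$ and $\mathbb E(1-\psi_{m,k})^2$. We average both over rounds, clients and steps.

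**Global Parameters.** The client sets $u_{m,0}=w^{(r)}$ and runs, for $k=1,\dots,K$,

$$
p_{m,k}=\psi_{m,k}u_{m,k-1}+(1-\psi_{m,k})v_{m,K},\qquad
u_{m,k}=u_{m,k-1}-a\eta\,h_m(p_{m,k}).\tag{1}
$$

The server then sets $w^{(r+1)}=\frac1M\sum_m u_{m,K}$.

**Unscaled versus Chain-rule Gradients.** The constant $a\in(0,1]$ accommodates two conventions in [1]. Its non-convex proof (Appendix E.4) identifies the gradient in $u$ with $\nabla f_m(p)$. This is (1) with $a=1$ and arbitrary gates. The chain rule instead gives $\psi\nabla f_m(p)$, which is (1) when $\psi\equiv a$. With the chain rule and varying gates, convergence to stationary points of $F$ can fail (Example 3). Remark B.6 gives the bound for that case.

## 4 Theoretical Analysis

We assume smoothness, bounded local variance and $(G,B)$-dissimilarity, as stated in Appendix B.1. The proofs are in Appendices B.2 and B.3. Put

$$
s=\beta\eta K,\qquad \kappa=\begin{cases}q_1^2,&K=1,\\ 1,&K\ge2.\end{cases}
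$$

**Theorem 4.1 (Convergence of the Global Model).** *Under Assumptions B.1–B.3, for any gates, any $a\in(0,1]$ and any $0<\eta\le 1/(2\sqrt5\,\beta BK)$,*

$$
\mathcal A\le\frac{2\Delta}{a\eta KR}+\frac{a\beta\eta\sigma^2}{M}+s^2\left(5\kappa G^2+14\sigma^2\right).\tag{2}
$$

**Corollary 4.2 (The Published Bound).** *Suppose also that $\eta\le\bar\eta$ and $q_0>0$, and that $a=1$ or $\psi\equiv a$. Then*

$$
\mathcal A\le\frac{2\Delta}{\eta q_0^2R}+\frac{\sigma^2}{2\sqrt5\,BMq_0^2K\sqrt R}+\frac{\kappa G^2}{4q_0^2B^2KR}+\frac{7\sigma^2}{10q_0^2B^2KR}.\tag{3}
$$

*Moreover, (P) holds verbatim when both of the following hold:*

- *(i) $K=1$, or $G=0$, or $q_1^2\ge1/(8K)$;*
- *(ii) $\Delta\ge0$, or $\sigma=0$, or $q_0^2\ge7/10$.*

*Condition (ii) is unnecessary if $\Delta$ is replaced by the customary $F(w^{(1)})-\inf F$.*

**Discussion.** Inequality (3) needs neither condition, and its first two terms are those of (P). For $F$ bounded below and $\eta=\bar\eta$, it gives the same rate $\mathcal O(R^{-1/2})$. The main difference is in the third term. In (P), heterogeneity costs nothing when $q_1=0$. But Flow is then FedAvg, whose clients still drift once $K\ge2$.

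For the personalized model, let $p_m^{(r)}$ be any convex combination of $u_{m,K}$ and $v_{m,K}$ in round $r$. Let $\delta_m=\sup_x\|\nabla f_m(x)-\nabla F(x)\|^2$ be the gradient diversity used in [1].

**Theorem 4.3 (Bound for the Personalized Model).** *Under the hypotheses of Theorem 4.1,*

$$
\frac1R\sum_{r=1}^R\mathbb E\|\nabla f_m(p_m^{(r)})\|^2\le5\left(\mathcal A+\delta_m+2s^2\sigma^2\right).
$$

**Discussion.** The term $\delta_m$ does not decay with $R$, and it cannot. For $f_1(x)=x$ and $f_2(x)=-x$, we have $\mathcal A=0$, while the left side equals $\delta_m=1$.

## 5 Examples and Results

We remove the restrictions one at a time. All examples are one-dimensional, with $\beta=1$ and fixed gates; the hypotheses in [1] place no condition on the gate values. Examples 1–3 work for every $0<\eta\le\bar\eta$.

**Example 1: Removing Condition (i).** We use the construction behind the FedAvg lower bound of [4]. Take $f_1=x^2/2+x$ and $f_2=-x$, so that $F=x^2/4$. Since $\frac12((x+1)^2+1)\le\frac32+x^2$, we may take $G^2=3/2$ and $B=2$. Let $K=2$, $\sigma=0$, $\psi\equiv a=1$ and $w^{(1)}=0$. Then

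$$
w^{(r+1)}=(1-\eta+\eta^2/2)\,w^{(r)}+\eta^2/2>0.
$$

Thus $\Delta<0$, and the right side of (P) is negative. Replacing $\Delta$ by $F(w^{(1)})-\inf F=0$ does not help, because $\mathcal A>0$ for $R\ge2$.

**Example 2: Removing Condition (ii).** This is the noise-induced iterate bias studied in [11]. Give every client the loss $f(x)=x^2/2$ for $x\ge0$ and $f(x)=x^2/4$ for $x<0$, with independent uniform $\pm1$ gradient noise. Then $G=0$ and $B=\sigma=1$. Let $K=R=a=1$, $w^{(1)}=0$ and $\psi\equiv\varepsilon\le1/2$.

We have $p_{m,1}=\pm(1-\varepsilon)\eta$ with equal probability, so $\mathbb Ew^{(2)}=-(1-\varepsilon)\eta^2/4\le-\eta^2/8$. Since $f(x)\ge x^2/4$, it follows that $\Delta\le-\eta^4/256$. The right side of (P) is therefore at most

$$
\frac1{\varepsilon^2}\left(\frac1{2\sqrt5\,M}-\frac{\eta^3}{128}\right)+1,
$$

which is negative for large $M$ and small $\varepsilon$.

**Example 3: Chain Rule with Unequal Gates.** This is objective inconsistency in the sense of [7]. Replace $a$ by $\psi_{m,k}$ in (1). Take $f_1=(x-1)^2/2$ and $f_2=(x+1)^2/2$, so that $B=G=1$. Let $K=1$, $\sigma=0$ and $w^{(1)}=1$, with gate 1 on the first client and gate 0 on the second. Neither copy of the global model moves, so $\mathcal A=1$. Since $q_0^2=q_1^2=1/2$, inequality (P) reads $1\le2/R$.

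**Example 4: The Published Personalized Bound.** For $\eta\le1/(K\sqrt{12\beta R})$, [1, Theorem 4.2] bounds the left side of our Theorem 4.3 by

$$
\frac2R\,\mathbb E\big[f_m(p_m^{(1)})-f_m(p_m^{(R)})\big]
$$

plus a term proportional to $G^2$. Take one client with $f(x)=x$, $\sigma=G=0$ and $\psi\equiv a=1$. The left side is 1. Each step has length $\eta$, so the claimed bound is at most $2K\eta<1$, for every $R$.

## 6 Conclusion

The main convergence theorem for Flow holds vacuously as printed and fails if its lower bound on the learning rate is merely deleted. A corrected bound follows from one pathwise radius estimate and one descent step, with no recursion over local steps. It yields the published constants under the conditions of Corollary 4.2.

## A Limitations

Like the proofs in [1], ours concern parameter mixing with full participation. They do not cover the layer-wise output mixing or the client sampling used in the Flow experiments. We do not claim that the thresholds $1/(8K)$ and $7/10$ are sharp.

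## B Proofs

### B.1 Basics

**Assumption B.1 (Smoothness).** Each $\nabla f_m$ is $\beta$-Lipschitz on $\mathbb R^d$.

**Assumption B.2 (Bounded Local Variance).** Each call $h_m(x)$ uses a fresh sample. Given all earlier samples, it has mean $\nabla f_m(x)$ and variance at most $\sigma^2$.

**Assumption B.3 (Bounded Gradient Dissimilarity).** There are $G\ge0$ and $B\ge1$ with $\frac1M\sum_m\|\nabla f_m(x)\|^2\le G^2+B^2\|\nabla F(x)\|^2$ for all $x$.

We take $w^{(1)}$ to be fixed. Consider one round $r$, and let $\mathbb E_r$ denote expectation given the earlier rounds. Write $w=w^{(r)}$, $g_m=\nabla f_m(w)$ and $g=\nabla F(w)$. The learning-rate condition of Theorem 4.1 gives

$$
s^2B^2\le\tfrac1{20},\qquad s\le\tfrac14,\qquad(1-s)^{-2}\le\tfrac53,\tag{4}
$$

where the last bound uses $(\sqrt{20}-1)^2=21-\sqrt{80}>12$.

Split each stochastic gradient of the round as

$$
h_m(x)=g_m+e+\xi,\qquad\|e\|\le\beta\|x-w\|,\tag{5}
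$$

with $e=\nabla f_m(x)-g_m$ and $\xi=h_m(x)-\nabla f_m(x)$. The noises $\xi$ are martingale differences with second moments at most $\sigma^2$.

Average $\|\xi\|$ over each of client $m$'s two loops, and let $N_m$ be the larger average. By Jensen's inequality, each average has second moment at most $\sigma^2$. Hence $\mathbb E_rN_m^2\le2\sigma^2$.

### B.2 Convergence Proof for the Global Model: Non-convex Case

**Lemma B.4 (One ball per client).** *Let $D_m$ be the largest distance from $w$ among the points $u_{m,k}$ and $v_{m,k}$, $0\le k\le K$. On every sample path, all convex combinations of these points lie within $D_m$ of $w$, and*

$$
\beta D_m\le\frac{s}{1-s}\left(\|g_m\|+N_m\right).
$$

*Proof.* Balls are convex, which gives the first claim. In particular, every gradient is taken within $D_m$ of $w$. Each iterate is reached from $w$ by at most $K$ steps of one loop, and by (5) a step has length at most $\eta(\|g_m\|+\beta D_m+\|\xi\|)$. Therefore

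$$
D_m\le\eta K\left(\|g_m\|+\beta D_m+N_m\right).
$$

Multiply by $\beta$ and rearrange. ∎

Since the gradients grow at most linearly, the lemma also shows that all iterates are square-integrable. The expectations below are therefore finite.

*Proof of Theorem 4.1.* Let $\bar e$ and $\bar\xi$ be the averages of $e$ and $\xi$ over the $MK$ calls in (1). With $\gamma=a\eta K$,

$$
w^{(r+1)}=w-\gamma(g+\bar e+\bar\xi),\qquad\mathbb E_r\bar\xi=0,\qquad\mathbb E_r\|\bar\xi\|^2\le\frac{\sigma^2}{MK}.
$$

**Bounding the bias.** Put $\theta_m=1$ if $K\ge2$. If $K=1$, put $\theta_m=1-\psi_{m,1}$, so that $p_{m,1}-w=\theta_m(v_{m,1}-w)$. In both cases $\|p_{m,k}-w\|\le\theta_mD_m$. The quantity $\Theta_r=\frac1M\sum_m\theta_m^2$ is at most 1, and $\frac1R\sum_r\mathbb E\Theta_r=\kappa$.

By (5), Cauchy–Schwarz, Lemma B.4 and (4),

$$
\|\bar e\|^2\le\frac{\Theta_r}M\sum_m\beta^2D_m^2\le\frac{10}3s^2\,\frac{\Theta_r}M\sum_m\left(\|g_m\|^2+N_m^2\right).
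$$

Apply Assumption B.3, use $\Theta_r\le1$ except on the $G^2$ term, and recall that $s^2B^2\le1/20$:

$$
\mathbb E_r\|\bar e\|^2\le\frac16\|g\|^2+\frac{10}3s^2\left(G^2\,\mathbb E_r\Theta_r+2\sigma^2\right).\tag{6}
$$

**Bounding the descent.** Let $t=\beta\gamma\le s\le1/4$. Convexity of the squared norm, with weights $2t$ and $1-2t$, gives

$$
\frac t2\|g+\bar e+\bar\xi\|^2\le\frac14\|g+\bar e\|^2+\frac{t}{2(1-2t)}\|\bar\xi\|^2,
\qquad\frac t{2(1-2t)}\le\frac t2+2s^2.
$$

Expanding the square and using $\|g-\bar e\|^2\le\frac32\|g\|^2+3\|\bar e\|^2$,

$$
-\langle g,g+\bar e\rangle+\frac14\|g+\bar e\|^2=\frac14\|g-\bar e\|^2-\|g\|^2\le-\frac58\|g\|^2+\frac34\|\bar e\|^2.
$$

Now use the $\beta$-smoothness of $F$, then these two displays, then (6):

$$
\begin{aligned}
\frac{\mathbb E_rF(w^{(r+1)})-F(w)}\gamma
&\le\mathbb E_r\Big[-\langle g,g+\bar e\rangle+\frac t2\|g+\bar e+\bar\xi\|^2\Big]\\
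&\le-\frac58\|g\|^2+\frac34\mathbb E_r\|\bar e\|^2+\frac{a\beta\eta\sigma^2}{2M}+2s^2\sigma^2\\
&\le-\frac12\|g\|^2+\frac{a\beta\eta\sigma^2}{2M}+s^2\Big(\frac52G^2\,\mathbb E_r\Theta_r+7\sigma^2\Big).
\end{aligned}
$$

Take expectations and average over $r$. The left side telescopes to $-\Delta/(\gamma R)$, which gives (2). ∎

*Proof of Corollary 4.2.* For $\eta\le\bar\eta$ we have $s^2\le1/(20B^2K^2R)$, so (2) gives

$$
\mathcal A\le\frac{2\Delta}{a\eta KR}+\frac{\sigma^2}{2\sqrt5\,BMK^2\sqrt R}+\frac{\kappa G^2}{4B^2K^2R}+\frac{7\sigma^2}{10B^2K^2R}.\tag{7}
$$

Under either convention $q_0^2\le a$, so $\lambda=aK/q_0^2\ge1$. The right side of (7) is at least $\mathcal A\ge0$, so we may multiply it by $\lambda$. Using $a\le1$, we obtain (3).

Condition (i) bounds the third term of (3) by that of (P). If $\sigma=0$ or $q_0^2\ge7/10$, the same holds for the fourth term. If instead $\Delta\ge0$, or $\Delta$ is replaced by its nonnegative upper bound $F(w^{(1)})-\inf F$, multiply only the first three terms of (7) by $\lambda$. The fourth is already at most that of (P). ∎

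**Remark B.5 (Gates that read the current sample).** Suppose $h_m(x)=\nabla f_m(x;z)$ and every sample loss $f_m(\cdot\,;z)$ is $\beta$-smooth. Then the gate may depend on $z$ as well. In (5), take $e=\nabla f_m(x;z)-\nabla f_m(w;z)$ and $\xi=\nabla f_m(w;z)-g_m$. These have all the properties used above, so the proofs are unchanged.

**Remark B.6 (Chain rule with arbitrary gates).** Replace $a$ by $\psi_{m,k}$ in (1). Lemma B.4 and (6) still hold. Fix any $a\in(0,1]$ and put

$$
b_r=\frac1{MK}\sum_{m,k}\Big(\frac{\psi_{m,k}}a-1\Big)h_m(p_{m,k}).
$$

The descent step applies with $\bar e+b_r$ in place of $\bar e$. Using $\|\bar e+b_r\|^2\le2\|\bar e\|^2+2\|b_r\|^2$ gives

$$
\frac34\mathcal A\le\frac{2\Delta}{a\eta KR}+\frac{a\beta\eta\sigma^2}M+s^2(10\kappa G^2+24\sigma^2)+\frac3R\sum_{r=1}^R\mathbb E\|b_r\|^2.
$$

Example 3, with $\eta$ small, shows that the last term cannot be omitted.

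### B.3 Proof for the Personalized Model: Non-convex Case

*Proof of Theorem 4.3.* By smoothness and Lemma B.4,

$$
\|\nabla f_m(p_m^{(r)})\|\le\|g_m\|+\beta D_m\le\frac{\|g_m\|+sN_m}{1-s}\le\frac{\|g\|+\sqrt{\delta_m}+sN_m}{1-s}.
$$

By (4), the square of the right side is at most $5(\|g\|^2+\delta_m+s^2N_m^2)$. Take expectations, use $\mathbb EN_m^2\le2\sigma^2$, and average over $r$. ∎
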